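\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\L{\mathrm{L}}
\def\E{\mathrm{E}}
\def\LL{\mathcal{L}}
\def\RR{\mathcal{R}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sampled-data control of the wave equation: exact controllability and convergence of optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the wave equation on a bounded domain, with an internal control that is piecewise constant in time over a finite subdivision. We assume that waves are observable from a region slightly smaller than the control region, which is the case under the geometric control condition. Our main result is that, for every subdivision finer than an explicit threshold, the reachable space is the same as if the control acted on the whole domain. It can therefore be computed mode by mode. For almost every such subdivision into $N$ intervals, all states having more than $\frac{N+1}{N-1}$ derivatives beyond the energy space are exactly reachable, in any dimension. On cylindrical domains no subdivision gives a smaller exponent. Then, for linear-quadratic problems with a fixed final state, we characterize the convergence of optimal sampled-data controls under periodic sampling, and we prove their convergence in $\L^2$ along the refinements of any feasible subdivision. We also show that, under the geometric control condition, the three-dimensional defocusing cubic wave equation can be steered between any two sufficiently regular states by a control with finitely many switchings.
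\end{abstract}

\section{Introduction}\label{sec1}
A basic problem of control theory is to bring a vibrating medium exactly to a prescribed state, in a prescribed time $T$, by means of a force supported in a subregion $\omega$. For the wave equation the answer comes from the works of Rauch and Taylor \cite{RT}, Lions \cite{Lions}, and Bardos, Lebeau and Rauch \cite{BLR}: all states of finite energy can be reached if every ray of geometric optics meets $\omega$ before time $T$. This is the Geometric Control Condition (in short, GCC). The controls in this theory are \emph{permanent}, meaning that their value may change at every instant. A digital device produces \emph{sampled-data controls}, which are updated at finitely many \emph{sampling times} and held constant in between.

In finite dimension, fast sampling does little harm. By the criterion of Kalman, Ho and Narendra \cite{KHN}, sampling with period $\tau$ preserves controllability provided that no two distinct eigenvalues differ by a multiple of $2\pi i/\tau$, hence for every small $\tau$. For linear-quadratic problems with a free final state, Bourdin and Tr\'elat \cite{BT17} proved that optimal sampled-data controls converge pointwise to the optimal permanent control, and they developed the corresponding Riccati theory. They asked what happens with a constrained final state and with nonlinear dynamics. They later obtained answers in finite dimension, under a nondegeneracy assumption \cite{BTreach,BTnonlin}. There the first difficulty is to know whether the target can still be reached once the control is sampled.

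For waves this difficulty is much more serious. No sampling period is small with respect to all the frequencies, and for every $\tau$ there are infinitely many near-resonances in the criterion of \cite{KHN}. Moreover, the map from sampled-data controls to final states is compact with values in the energy space, so that exact controllability in that space is lost for every subdivision. The infinite-dimensional literature mostly deals with situations where high frequencies are damped or removed. It includes sampled-data stabilization with compact feedbacks or for analytic semigroups \cite{LRT}, error estimates for the heat equation \cite{TWZ}, and observability of time-discrete conservative systems after filtering \cite{EZZ}. Impulsive controls for hyperbolic equations are considered in \cite{Kha}. Closest to our subject is the recovery of a wave from a few snapshots taken on the \emph{whole} domain, which is known to be a problem of small divisors \cite{BD,CGKW}. To our knowledge, it was not known whether GCC gives exact controllability of regular data by controls with finitely many switchings.

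We address three questions. Throughout, we assume observability from a region slightly smaller than $\omega$ (Assumption~(H) in Section~\ref{secprelim}, which follows from GCC).
\begin{enumerate}
\item \emph{Which states can be reached?} Theorem~\ref{thmloc}, our main result, states that for \emph{every} subdivision finer than an explicit threshold, the reachable space does not depend on $\omega$. It is the space obtained when the control acts on the whole domain, in which case the system splits into independent oscillators. In particular, resonances between different modes play no role.
\item \emph{How much regularity does sampling cost?} Reachable states always have one derivative more than states of finite energy. Theorem~\ref{thmloss} shows that, for almost every fine subdivision into $N$ intervals, any number of additional derivatives larger than $\frac{N+1}{N-1}$ is enough. On cylinders this exponent cannot be lowered, whatever the subdivision. The loss is small enough to treat a nonlinear equation, and Theorem~\ref{thmcubic} gives global exact controllability of regular states for the defocusing cubic wave equation in dimension three, under GCC.
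\item \emph{Do optimal sampled-data controls converge when the final state is fixed?} For periodic sampling, Theorem~\ref{thmconv} gives an explicit necessary and sufficient condition, and the convergence is then uniform in time. It also gives convergence in $\L^2$ along the refinements of any subdivision for which the problem is feasible. With random sampling times, the threshold for convergence is one derivative (Corollary~\ref{corrandom}).
\end{enumerate}

The proof of Theorem~\ref{thmloc} uses only the classical observability inequality and the finite speed of propagation. As in \cite{CGT}, the latter enters through the operators $\cos(s\sqrt{-\Delta})$. We first show, by successive reflections in the sampling times, that the samples of a wave on $\omega$ control a third-order time difference of this wave on the whole domain. We then recover what this difference misses by an inequality of Hautus type, related to the resolvent estimates of \cite{BZ,Miller}. The results are stated in Sections~\ref{sec2} and~\ref{sec3}, and the theorems are proved in Section~\ref{sec4}.

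\section{Exact controllability with sampled-data controls}\label{sec2}
Let $\Omega$ be a nonempty bounded open subset of $\R^d$, let $\omega\subset\Omega$ be measurable and let $T>0$. We set $H:=\L^2(\Omega,\R)$, and we identify $\L^2(\omega)$ with the subspace of functions vanishing outside $\omega$. We write $\|g\|$ for the norm in $\L^2(\Omega)$ and $\|g\|_\omega:=\|\mathbf 1_\omega g\|$. The norm of $\L^2(0,T;H)$ is denoted by $\|\cdot\|_{\L^2}$.

Let $\Lambda:=\sqrt{-\Delta}$, with Dirichlet boundary conditions. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, and $(e_j)$ is an associated orthonormal basis of $H$. For $\sigma\ge0$ we set
$$ X^\sigma:=\Big\{ Z=\sum_j Z_je_j \ \Big|\ Z_j\in\mathbb C,\ \|Z\|_{X^\sigma}^2:=\sum_j\lambda_j^{2\sigma}|Z_j|^2<\infty\Big\}, $$
and we regard $X^\sigma$ as a real Hilbert space. We denote by $P_\mu$ the orthogonal projection onto the modes such that $\lambda_j>\mu$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

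\subsection{Preliminaries on the wave equation}\label{secprelim}
We consider the control system
\begin{equation}\label{eqwave}
\partial_t^2y-\Delta y=u\quad\text{in }(0,T)\times\Omega,\qquad y=0\quad\text{on }(0,T)\times\partial\Omega,\qquad u(t)\in\L^2(\omega),
\end{equation}
where $y$ and $u$ are real-valued. We take $q:=\partial_ty+i\Lambda y$ as the state. Thus $X^0$ is the energy space $H^1_0\times\L^2$, and $X^\sigma$ consists of the states with $\sigma$ additional derivatives. Equation~\eqref{eqwave} reads $\dot q=i\Lambda q+u$, so that $u$ steers $q_0$ to $q_T$ if and only if
$$ \LL u:=\int_0^Te^{-it\Lambda}u(t)\,dt=e^{-iT\Lambda}q_T-q_0 . $$

The \emph{free wave} with datum $\Psi\in X^0$ is the function $\psi(t):=\re(e^{it\Lambda}\Psi)$, $t\in\R$. It satisfies $\langle\LL u,\Psi\rangle_{X^0}=\int_0^T\langle u,\psi\rangle_H\,dt$, as well as d'Alembert's identity
\begin{equation}\label{eqdal}
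\psi(t+s)+\psi(t-s)=2\cos(s\Lambda)\psi(t),\qquad s,t\in\R .
\end{equation}

\medskip\noindent\textbf{Assumption (H).} There exist a measurable set $\omega_0\subset\Omega$ and constants $\delta\in(0,T]$ and $C_0>0$ such that $\{x\in\Omega\mid\dist(x,\omega_0)\le\delta\}\subset\omega$ and such that every free wave satisfies
\begin{equation}\label{eqobs}
\|\Psi\|^2\le C_0\int_0^T\|\psi(t)\|_{\omega_0}^2\,dt .
\end{equation}

\begin{remark}\label{remgcc}
We say that \emph{GCC holds} when $\Omega$ is connected and smooth, its boundary has no contact of infinite order with its tangent lines, $\omega=O\cap\Omega$ with $O$ open in $\R^d$, and every generalized ray meets $O$ during $(0,T)$. By compactness of the set of rays, the last property remains true for $O_0:=\{x\mid\dist(x,\R^d\setminus O)>2\delta\}$ if $\delta$ is small. Then \eqref{eqobs} holds with $\omega_0=O_0\cap\Omega$ (see \cite{BLR,LLTT}). Hence GCC implies (H).
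\end{remark}

By the finite speed of propagation, $\cos(s\Lambda)$ enlarges supports by at most $|s|$. Since its norm is at most one, (H) gives
\begin{equation}\label{eqspeed}
\|\cos(s\Lambda)g\|_{\omega_0}\le\|g\|_\omega\qquad\text{for all }g\in H\text{ and }|s|\le\delta .
\end{equation}

\subsection{The reachable space}\label{secreach}
The subdivisions of $[0,T]$ into $N$ intervals are parametrized by the simplex
$$ \mathcal S_N:=\{h=(h_0,\ldots,h_{N-1})\in(0,+\infty)^N\mid h_0+\cdots+h_{N-1}=T\}. $$
For $h\in\mathcal S_N$ we set $|h|:=\max_kh_k$, and the sampling times are $s_k:=h_0+\cdots+h_{k-1}$, $k=0,\ldots,N$. We say that $h$ is \emph{uniform} when all the $h_k$ are equal. The space of sampled-data controls and the reachable space are
$$ \E_h(\omega):=\Big\{\sum_{k=0}^{N-1}U_k\mathbf 1_{[s_k,s_{k+1})}\ \Big|\ U_k\in\L^2(\omega)\Big\},\qquad \RR_h(\omega):=\LL(\E_h(\omega)). $$
We denote by $\Pi_h$ the operator of averaging over each interval $[s_k,s_{k+1})$. The \emph{jumps} of $u\in\E_h(\omega)$ are $J_k:=U_k-U_{k-1}$, $k=0,\ldots,N$, where $U_{-1}=U_N=0$. They are subject only to the relation $\sum_kJ_k=0$. We set $\Var(u):=\sum_k\|J_k\|$, so that $\|u\|_{\L^2}\le\sqrt T\Var(u)$. A summation by parts gives
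\begin{equation}\label{eqjumps}
i\Lambda\LL u=\sum_{k=0}^Ne^{-is_k\Lambda}J_k .
\end{equation}
In particular $\RR_h(\omega)\subset\RR_h(\Omega)\subset X^1$. Our main result is that the first inclusion is an equality.

\begin{theorem}\label{thmloc}
Assume (H). For every subdivision $h$ such that $|h|\le\delta/6$, we have
$$ \RR_h(\omega)=\RR_h(\Omega). $$
More precisely, there is a constant $C$, depending only on $T$, $\delta$ and $C_0$, such that for every such $h$ and every $v\in\E_h(\Omega)$:
\begin{enumerate}
\item[(i)] there exists $u\in\E_h(\omega)$ with $\LL u=\LL v$ and $\Var(u)\le C\Var(v)$;
\item[(ii)] if $h$ is uniform, there exists $u\in\E_h(\omega)$ with $\LL u=\LL v$ and $\|u\|_{\L^2}\le C\|v\|_{\L^2}$.
\end{enumerate}
\end{theorem}

The space $\RR_h(\Omega)$ is explicit, because a control on the whole domain acts on each mode separately. Let $\|Z\|_h$ be the least value of $\|v\|_{\L^2}$ among all $v\in\E_h(\Omega)$ such that $\LL v=Z$, with $\min\emptyset=+\infty$. Then $\RR_h(\Omega)=\{Z\mid\|Z\|_h<\infty\}$, and
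\begin{equation}\label{eqmodal}
\|Z\|_h^2=\sum_j\min\Big\{\sum_{k=0}^{N-1}h_k\theta_k^2\ \Big|\ \theta\in\R^N,\ \sum_{k=0}^{N-1}\theta_k\int_{s_k}^{s_{k+1}}e^{-i\lambda_jt}\,dt=Z_j\Big\}.
\end{equation}

\begin{remark}
Up to the margin $\delta$, Assumption (H) is necessary for (ii). Indeed, letting $|h|\to0$ in the dual form \eqref{eqdual2} of (ii) gives observability from $\omega$. Some restriction on $h$ is also needed. For $N=1$ and almost every $T$, the map $\LL$ is injective on $\E_h(\Omega)$, so that $\RR_h(\omega)\neq\RR_h(\Omega)$ unless $\Omega\setminus\omega$ is negligible.
\end{remark}

\begin{remark}
The only geometric facts used in the proof are \eqref{eqobs} and \eqref{eqspeed}. Hence Theorem~\ref{thmloc} remains true when $-\Delta$ is replaced by any positive self-adjoint operator with compact inverse for which these two inequalities hold. This allows, for instance, variable coefficients or a Riemannian manifold.
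\end{remark}

\subsection{The loss of derivatives}\label{secloss}
For $\lambda>0$, let $w_h(\lambda)$ be the least width of a planar strip containing the points $e^{-i\lambda s_0},\ldots,e^{-i\lambda s_N}$. It vanishes if and only if at most two of these points are distinct.

\begin{proposition}\label{propwidth}
Let $h$ be a subdivision and $\sigma\ge0$. Then $X^\sigma\subset\RR_h(\Omega)$ if and only if $\inf_j\lambda_j^{\sigma-1}w_h(\lambda_j)>0$.
\end{proposition}

\begin{proof}
Set $w_j:=w_h(\lambda_j)$. By \eqref{eqjumps}, $Z\in\RR_h(\Omega)$ if and only if there is a square-summable real family $(J_{k,j})$ such that
\begin{equation}\label{eqrep}
\sum_kJ_{k,j}=0,\qquad\sum_kJ_{k,j}e^{-i\lambda_js_k}=i\lambda_jZ_j\qquad\text{for every }j.
\end{equation}
Let $Q_j$ be the convex hull of the points $e^{-i\lambda_js_k}$. The support function of $Q_j-Q_j$ is at least $w_j$ on the unit circle, so this set contains the disc of center $0$ and radius $w_j$. Hence, if $w_j>0$, \eqref{eqrep} has a solution with $\sum_k|J_{k,j}|\le2\lambda_j|Z_j|/w_j$. This proves that the condition is sufficient.

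Conversely, if $iZ_j$ is orthogonal to a thinnest strip, every solution of \eqref{eqrep} satisfies $w_j\sum_k|J_{k,j}|\ge2\lambda_j|Z_j|$. If some $w_j$ vanishes, this gives an unreachable state with a single mode. Otherwise, if the infimum is zero, choose an infinite set of indices along which $\lambda_j^{\sigma-1}w_j$ is square-summable. Take $Z_j$ in the above direction with $|Z_j|=w_j/\lambda_j$ for these indices, and $Z_j=0$ for the others. Then $Z\in X^\sigma\setminus\RR_h(\Omega)$.
\end{proof}

\begin{theorem}\label{thmloss}
Let $N\ge3$ and $\sigma_N:=\frac{N+1}{N-1}$.
\begin{enumerate}
\item[(i)] There is a set $\mathcal G_N$ of full measure in $\mathcal S_N$, depending only on $N$ and $T$, such that $X^\sigma\subset\RR_h(\Omega)$ for all $h\in\mathcal G_N$ and $\sigma>\sigma_N$. If moreover (H) holds and $|h|\le\delta/6$, then
$$ X^\sigma\subset\RR_h(\omega)\subset X^1, $$
and any two states of $X^\sigma$ can be joined in time $T$ by a control in $\E_h(\omega)$.
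\item[(ii)] If $d\ge2$ and $\Omega$ is a cylinder $\Omega'\times(0,\ell)$, then $X^\sigma\not\subset\RR_h(\Omega)$ for every $h\in\mathcal S_N$ and every $\sigma\in[0,\sigma_N)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{remexplicit}
There are also explicit subdivisions that work for all domains. If $t$, $t+\theta$ and $t+2\theta$ are sampling times, then $w_h(\lambda)\ge\frac12\sin^2(\lambda\theta)$, by \eqref{eqtriangle} below. Assume that this happens for $\theta=\tau$ and for $\theta=\sqrt2\,\tau$, with some $\tau>0$. Since $\sqrt2$ is badly approximable, $w_h(\lambda)\ge c\lambda^{-2}$ for $\lambda\ge\lambda_1$, and so $X^3\subset\RR_h(\Omega)$. With the three values $\tau$, $2^{1/3}\tau$ and $2^{2/3}\tau$, one gets $X^2\subset\RR_h(\Omega)$, because the pair $(2^{1/3},2^{2/3})$ is badly approximable \cite[Chapter~II]{Schmidt}. The other sampling times are arbitrary.
\end{remark}

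\subsection{A nonlinear equation}
We now consider, with Dirichlet boundary conditions,
\begin{equation}\label{eqcubic}
\partial_t^2y-\Delta y+y^3=u,\qquad u(t)\in\L^2(\omega).
\end{equation}

\begin{theorem}\label{thmcubic}
Assume that $d=3$ and that GCC holds, and let $\delta$ be as in Remark~\ref{remgcc}.
\begin{enumerate}
\item[(i)] Let $h$ satisfy $|h|\le\delta/6$ and $X^2\subset\RR_h(\Omega)$. There is a neighborhood of $0$ in $X^2$ in which any two states can be joined in time $T$ by a solution of \eqref{eqcubic} with $u\in\E_h(\omega)$.
\item[(ii)] Any two states of $X^2$ can be joined by a solution of \eqref{eqcubic} whose control is piecewise constant with finitely many switchings. The final time and the sampling times depend on the two states.
\end{enumerate}
\end{theorem}

Since $|h|\le\delta/6$ forces $N\ge6$, and hence $\sigma_N<2$, part (i) applies to almost every subdivision such that $|h|\le\delta/6$.

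\section{Linear-quadratic problems with a fixed final state}\label{sec3}
In this section we assume (H). Let $q_0,q_T\in X^0$, let $q_{\rm ref}\in\L^2(0,T;X^0)$, and let $W$ be a bounded, symmetric, positive-semidefinite operator on $X^0$. Given a closed subspace $\E$ of $\L^2(0,T;\L^2(\omega))$, we consider the problem
\begin{equation}\label{theproblem}\tag{$\mathscr P_\E$}
\begin{array}{ll}
\text{minimize}&\displaystyle\CC(u):=\frac12\int_0^T\|u\|^2+\big\langle W(q-q_{\rm ref}),q-q_{\rm ref}\big\rangle_{X^0}\,dt,\\[10pt]
\text{subject to}&u\in\E,\quad\dot q=i\Lambda q+u,\quad q(0)=q_0,\quad q(T)=q_T .
\end{array}
\end{equation}
The constraint reads $\LL u=Z$, where $Z:=e^{-iT\Lambda}q_T-q_0$. The cost is strongly convex, so the problem has a unique solution as soon as it is feasible. By \eqref{eqobs} it is always feasible when $\E=\L^2(0,T;\L^2(\omega))$. The solution $u^*$ is the optimal permanent control, and it is continuous in time (see Section~\ref{secproofconv}). When $\E=\E_h(\omega)$, the problem is feasible if and only if $Z\in\RR_h(\omega)$, and we then denote its solution by $u_h^*$.

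\subsection{Periodic sampling}\label{secperiodic}
Let $h^N$ be the uniform subdivision into $N\ge2$ intervals, and let $\tau:=T/N$. Write $\sinc x:=(\sin x)/x$ and
$$ a_j+ib_j:=e^{i\lambda_jT/2}Z_j,\qquad D_j:=\frac1N\sum_{k=0}^{N-1}\cos\big((2k+1-N)\lambda_j\tau\big)=\frac{\sin(\lambda_jT)}{N\sin(\lambda_j\tau)} . $$
With $m_k:=(2k+1-N)\tau/2$, the constraint in \eqref{eqmodal} becomes
$$ \sinc(\lambda_j\tau/2)\sum_k\tau\theta_ke^{-i\lambda_jm_k}=a_j+ib_j. $$
The vectors $(\cos\lambda_jm_k)_k$ and $(\sin\lambda_jm_k)_k$ are orthogonal, and their squared lengths are $\frac N2(1\pm D_j)$. Hence, with the conventions $0/0=0$ and $1/0=+\infty$,
\begin{equation}\label{eqperiodic}
\|Z\|_{h^N}^2=\frac2T\sum_j\left(\frac{a_j^2}{(1+D_j)\sinc^2(\lambda_j\tau/2)}+\frac{b_j^2}{(1-D_j)\sinc^2(\lambda_j\tau/2)}\right).
\end{equation}
If $\tau\le\delta/6$, Theorem~\ref{thmloc} shows that the least $\L^2$ norm of a control in $\E_{h^N}(\omega)$ joining $q_0$ to $q_T$ lies between $\|Z\|_{h^N}$ and $C\|Z\|_{h^N}$, with $C$ independent of $N$.

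\begin{remark}\label{remresidual}
Periodic sampling can fail for smooth data, however small the period. Consider the times $T$ such that, for every $n$, there is $j\ge n$ with $\dist(\lambda_jT,2\pi n!\,\N^*)<e^{-\lambda_j}$. They form a dense $G_\delta$ subset of $(0,+\infty)$. For such a $T$ and any $N$, we have $|\sinc(\lambda_j\tau/2)|\le e^{-\lambda_j}$ for infinitely many $j$. Hence $Z=\sum_je^{-\lambda_j}e_j$ belongs to every $X^\sigma$, but to no $\RR_{h^N}(\Omega)$.
\end{remark}

\subsection{Convergence result}
\begin{theorem}\label{thmconv}
Assume (H).
\begin{enumerate}
\item[(i)] For the uniform subdivisions $h^N$, the following properties are equivalent as $N\to\infty$:
\begin{enumerate}
\item[(a)] $\|P_{N/T}Z\|_{h^N}\to0$;
\item[(b)] $u^*_{h^N}$ exists for large $N$, and $\|u^*_{h^N}-u^*\|_{\L^2}\to0$;
\item[(c)] $u^*_{h^N}$ exists for large $N$, and $\sup_{t\in[0,T)}\|u^*_{h^N}(t)-u^*(t)\|\to0$.
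\end{enumerate}
If $T$ lies outside a negligible set depending only on $\Omega$, they hold whenever $Z\in X^\sigma$ with $\sigma>2d+1$.
\item[(ii)] Assume that $Z\in\RR_{h^0}(\Omega)$ for some subdivision $h^0$. Then $u_h^*$ exists for every refinement $h$ of $h^0$ such that $|h|\le\delta/6$, and $\|u_h^*-u^*\|_{\L^2}\to0$ as $|h|\to0$ among these refinements.
\end{enumerate}
\end{theorem}

Condition (a) says that the part of the series \eqref{eqperiodic} with $\lambda_j\tau>1$ tends to zero. It involves neither $\omega$ nor $W$. In (ii) the subdivision $h^0$ need not be fine. Taking $h^0\in\mathcal G_3$, we see that it suffices to add two fixed generic times to any sequence of subdivisions with $|h|\to0$ in order to obtain convergence for all data in $X^\sigma$, $\sigma>2$.

\begin{corollary}\label{corrandom}
Assume (H). Let $\theta_1,\theta_2,\ldots$ be independent and uniformly distributed in $(0,T)$, and let $h(N)$ be the subdivision whose interior sampling times are $\theta_1,\ldots,\theta_{N-1}$. Almost surely, for every $\sigma>1$ and all data such that $Z\in X^\sigma$, the control $u^*_{h(N)}$ exists for large $N$ and converges to $u^*$ in $\L^2$. If $Z\notin X^1$, the problem is feasible for no subdivision.
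\end{corollary}

\begin{proof}
Almost surely $|h(N)|\to0$, and $h(N)\in\mathcal G_N$ for all $N\ge3$. Choose $N_0\ge3$ such that $\sigma_{N_0}<\sigma$, and apply Theorems~\ref{thmloss} and~\ref{thmconv} with $h^0=h(N_0)$. The last claim follows from \eqref{eqjumps}.
\end{proof}

\subsection{A consequence for Riccati theory}
Fix a period $\tau=T/N\le\delta/6$ and a horizon $KT$, with $K\in\N^*\cup\{\infty\}$. Let $\mathcal V^\omega(q_0)\in[0,+\infty]$ be the infimum of $\frac12\int_0^{KT}\|u\|^2+\langle Wq,q\rangle_{X^0}\,dt$ over all controls sampled with period $\tau$ and supported in $\omega$. If $K$ is finite, one may add a nonnegative final cost or a constraint on the final state.

\begin{corollary}
Under (H), we have $\mathcal V^\Omega\le\mathcal V^\omega\le C\,\mathcal V^\Omega$, with $C$ independent of $\tau$ and $K$.
\end{corollary}

\begin{proof}
Given a control $v$ on $\Omega$, replace it on each interval $I=[nT,(n+1)T]$ by the control of Theorem~\ref{thmloc}~(ii). The two trajectories agree at the times $nT$, and on $I$ they differ in $X^0$ by at most $C\|v\|_{\L^2(I;H)}$. It remains to sum over $n$.
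\end{proof}

For $W=\mathrm{Id}$ and a free final state without final cost, $\mathcal V^\Omega$ is a sum of value functions of planar problems, to which the sampled-data Riccati theory of \cite{BT17,BTriccati} is devoted. These planar problems thus determine the value function of the localized problem up to a fixed factor, including the set of states with finite cost in infinite horizon.

\section{Proofs}\label{sec4}

\subsection{Proof of Theorem~\ref{thmloc}}
In this section all constants depend only on $T$, $\delta$ and $C_0$. We set $\eta:=\delta/3$, so that $T\ge3\eta$. A \emph{net} is a sequence $t_0<\cdots<t_M$ in $[0,T]$ such that
$$ M\ge2,\qquad t_0\le\eta,\qquad t_M\ge T-\eta,\qquad\eta/2\le t_{k+1}-t_k\le\eta . $$
Note that $M\le2T/\eta$. Given a net, we set $\alpha:=t_1-t_0$, $\beta:=t_2-t_1$ and $\gamma:=\alpha+\beta\le2\eta$. For a function $f$ of a real variable we define
$$ (Df)(t):=f(t+\alpha)-f(t-\alpha)+f(t+\beta)-f(t-\beta)-f(t+\gamma)+f(t-\gamma). $$
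Then $De^{i\lambda t}=2i\,m(\lambda)e^{i\lambda t}$, where
$$ m(\lambda):=\sin\alpha\lambda+\sin\beta\lambda-\sin\gamma\lambda=4\sin\frac{\alpha\lambda}2\sin\frac{\beta\lambda}2\sin\frac{\gamma\lambda}2 . $$

\begin{lemma}\label{lemreflect}
For every net and every free wave $\psi$ with datum $\Psi$, we have
$$ \|m(\Lambda)\Psi\|\le C\max_{0\le k\le M}\|\psi(t_k)-\psi(t_0)\|_\omega . $$
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the maximum on the right-hand side. The function $\xi:=D\psi$ is the free wave with datum $2i\,m(\Lambda)\Psi$. By \eqref{eqobs}, it suffices to prove that $\|\xi(t)\|_{\omega_0}\le C\mathcal O$ for all $t\in[0,T]$.

\textit{\textbf{1.} Estimate near $t_0$.} Counting the indices $0,1,2$ modulo $3$, we have
\begin{equation}\label{eqthree}
\xi(t)=2\sum_{k=0}^2\cos\big((t-t_k)\Lambda\big)\big(\psi(t_{k+1})-\psi(t_{k-1})\big).
\end{equation}
To see this, expand the right-hand side by \eqref{eqdal}. The terms $\psi(t_{k+1}+t_k-t)-\psi(t_{k-1}+t_k-t)$ sum to zero, and the terms $\psi(t+t_{k+1}-t_k)-\psi(t+t_{k-1}-t_k)$ sum to $D\psi(t)$. If $|t-t_0|\le\eta$, then $|t-t_k|\le3\eta=\delta$ for $k=0,1,2$. Hence \eqref{eqspeed} and \eqref{eqthree} give
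\begin{equation}\label{eqstart}
\|\xi(t)\|_{\omega_0}\le12\,\mathcal O\qquad\text{for }|t-t_0|\le\eta .
\end{equation}

\textit{\textbf{2.} Reflections.} Let $1\le k\le M$ and $F_k(s):=\cos(s\Lambda)(\psi(t_k)-\psi(t_0))$. By \eqref{eqdal},
$$ \psi(t_k+s)+\psi(t_k-s)=\psi(t_0+s)+\psi(t_0-s)+2F_k(s). $$
We apply $D$ in the variable $s$. Since $D$ anticommutes with the reflection $s\mapsto-s$, we get
$$ \xi(t_k+s)-\xi(t_k-s)=\xi(t_0+s)-\xi(t_0-s)+2DF_k(s). $$
For $|s|\le\eta$, $DF_k(s)$ is a signed sum of six values of $F_k$ at points of $[-\delta,\delta]$. Therefore \eqref{eqspeed} and \eqref{eqstart} yield
\begin{equation}\label{eqreflect}
\|\xi(t_k+s)\|_{\omega_0}\le\|\xi(t_k-s)\|_{\omega_0}+36\,\mathcal O\qquad\text{for }0\le s\le\eta .
\end{equation}

\textit{\textbf{3.} Induction.} Let $A_k$ be the supremum of $\|\xi(t)\|_{\omega_0}$ over $I_k:=[t_0-\eta,t_k+\eta]$. Since $t_k\le t_{k-1}+\eta$, the interval $I_{k-1}$ contains $[t_k-\eta,t_k]$. Thus $A_k\le A_{k-1}+36\,\mathcal O$ by \eqref{eqreflect}, while $A_0\le12\,\mathcal O$ by \eqref{eqstart}. Finally $[0,T]\subset I_M$ and $M\le2T/\eta$.
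\end{proof}

Lemma~\ref{lemreflect} gives no information near the zeros of $m$. The next lemma deals with these frequencies.

\begin{lemma}\label{lemhautus}
For every net and every $g\in H$, we have $\|g\|\le C\|g\|_\omega+C\|m(\Lambda)g\|$.
\end{lemma}

\begin{proof}
The function $F(s):=\cos(s\Lambda)g$ is the free wave with datum $g$. It is even, and $\|DF(s)\|\le2\|m(\Lambda)g\|$ for all $s$. Set $A(r):=\sup_{|s|\le r}\|F(s)\|_{\omega_0}$. By \eqref{eqspeed}, $A(\delta)\le\|g\|_\omega$.

Let $r\ge\delta$ and $t\in[r,r+\eta/2]$. The definition of $DF(t-\gamma)$ gives
$$ F(t)=F(t-\alpha)+F(t-\beta)-F(t-\gamma-\alpha)-F(t-\gamma-\beta)+F(t-2\gamma)-DF(t-\gamma). $$
Since $\alpha,\beta\ge\eta/2$ and $\gamma\le r$, the five arguments of $F$ on the right-hand side lie in $[-r,r]$. Hence
$$ A(r+\eta/2)\le5A(r)+2\|m(\Lambda)g\| . $$
After at most $2T/\eta$ iterations we obtain $A(T)\le C\|g\|_\omega+C\|m(\Lambda)g\|$. We conclude by applying \eqref{eqobs} to $F$.
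\end{proof}

\paragraph{Proof of (i).} Since $|h|\le\eta/2$, we can extract a net from the sampling times. We start from $t_0=0$ and, as long as $t_k<T-\eta$, we let $t_{k+1}$ be the largest sampling time not exceeding $t_k+\eta$. We have $M\ge2$ because $T\ge3\eta$.

Let $\psi$ be a free wave. We apply Lemma~\ref{lemhautus} to $g=\psi(s_k)-\psi(0)$, for which $\|m(\Lambda)g\|\le2\|m(\Lambda)\Psi\|$, and then Lemma~\ref{lemreflect}. This gives
\begin{equation}\label{eqdual1}
\max_{0\le k\le N}\|\psi(s_k)-\psi(0)\|\le C\max_{0\le k\le N}\|\psi(s_k)-\psi(0)\|_\omega .
\end{equation}
The set $B_\omega:=\{i\Lambda\LL u\mid u\in\E_h(\omega),\ \Var(u)\le1\}$ is convex and weakly compact in $X^0$. By \eqref{eqjumps}, its support function at $\Psi$ is
$$ \sup\Big\{\sum_k\langle J_k,\psi(s_k)\rangle_H\ \Big|\ J_k\in\L^2(\omega),\ \sum_kJ_k=0,\ \sum_k\|J_k\|\le1\Big\}. $$
This number lies between $\frac12\max_k\|\psi(s_k)-\psi(0)\|_\omega$ and $\max_k\|\psi(s_k)-\psi(0)\|_\omega$. The same holds with $\Omega$ in place of $\omega$. By \eqref{eqdual1} and the separation theorem, $B_\Omega\subset2C\,B_\omega$. This proves (i), and hence the equality $\RR_h(\omega)=\RR_h(\Omega)$.

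\paragraph{Proof of (ii).} Let $\tau:=T/N\le\eta/2$ and $n:=\lfloor\eta/\tau\rfloor$. Then $\eta/2\le n\tau\le\eta$ and $N\ge3n$. Hence the times $k\tau$, $0\le k\le N-1$, split into $n$ nets according to the residue of $k$ modulo $n$.

Let $\psi$ be a free wave. Then $\varphi(t):=\frac1\tau\int_t^{t+\tau}\psi$ is a free wave as well, and $\Pi_h\psi=\varphi(k\tau)$ on $[k\tau,(k+1)\tau)$. For each of the $n$ nets, Lemma~\ref{lemhautus} applied to $g=\varphi(t_k)$ and Lemma~\ref{lemreflect} applied to $\varphi$ give $\max_k\|\varphi(t_k)\|\le C\max_k\|\varphi(t_k)\|_\omega$. Since $M\le2T/\eta$, it follows that $\sum_k\|\varphi(t_k)\|^2\le C\sum_k\|\varphi(t_k)\|_\omega^2$. Summing over the nets, we get
\begin{equation}\label{eqdual2}
\|\Pi_h\psi\|_{\L^2}\le C\,\|\mathbf 1_\omega\Pi_h\psi\|_{\L^2}.
\end{equation}
These two norms are the support functions at $\Psi$ of the images under $\LL$ of the $\L^2$ unit balls of $\E_h(\Omega)$ and $\E_h(\omega)$. We conclude as in (i).\qed

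\subsection{Proof of Theorem~\ref{thmloss}}
The least width of a triangle is its height over a longest side. If the vertices $z,z',z''$ lie on the unit circle and $[z',z'']$ is a longest side, this height is
\begin{equation}\label{eqtriangle}
\tfrac12\,|z-z'|\,|z-z''| .
\end{equation}

\paragraph{Proof of (i).} The definition of $w_h$ makes sense for all $h\in(0,+\infty)^N$. Fix $\mu_0>0$. For $\mu\ge\mu_0$ and $\eps\in(0,1]$, we set
$$ B(\mu,\eps):=\{h\in(0,T)^N\mid w_h(\lambda)\le\eps\text{ for some }\lambda\in[\mu,2\mu]\}. $$
We claim that its Lebesgue measure satisfies
\begin{equation}\label{eqmeasure}
|B(\mu,\eps)|\le C\mu\,\eps^{(N-1)/2}(1+|\ln\eps|),
\end{equation}
where, as in the rest of this paragraph, $C$ depends only on $N$, $T$ and $\mu_0$.

Let $h\in B(\mu,\eps)$, let $\lambda$ be a corresponding frequency, and set $z_k:=e^{-i\lambda s_k}$. Choose indices $a\ne b$ such that $|z_a-z_b|$ is maximal. Let $n\ge0$ be the least integer such that $|z_a-z_b|\le r:=2^n\sqrt\eps$, and set $\rho:=8\eps/r$. Note that $\rho\le8\sqrt\eps\le8r$.

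For every $k\notin\{a,b\}$ there is $\pi(k)\in\{a,b\}$ such that $|z_k-z_{\pi(k)}|\le\rho$. This is clear if $n=0$. If $n\ge1$, one of the distances $|z_k-z_a|$ and $|z_k-z_b|$ exceeds $r/4$, while their product is at most $2\eps$ by \eqref{eqtriangle}.

We now replace $\lambda$ by a point $\lambda'$ of $(\mu+\rho\Z)\cap[\mu,2\mu]$ at distance at most $\rho$. This moves each $z_k$ by at most $NT\rho$, so that
\begin{equation}\label{eqcluster}
|e^{i\lambda'(s_a-s_b)}-1|\le Cr,\qquad|e^{i\lambda'(s_k-s_{\pi(k)})}-1|\le C\rho\quad\text{for }k\notin\{a,b\}.
\end{equation}
The $N$ pairs of indices appearing here are the edges of a tree on $\{0,\ldots,N\}$. Hence the corresponding $N$ differences of sampling times are linear coordinates on the space of all $h$. Since $\lambda'\ge\mu_0$, for fixed $(a,b,\pi,n,\lambda')$ the set of $h\in(0,T)^N$ satisfying \eqref{eqcluster} has measure at most $Cr\rho^{N-1}$. There are at most $C\mu/\rho$ values of $\lambda'$, and
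$$ \mu\,r\rho^{N-2}=8\mu\,\eps\rho^{N-3}\le C\mu\,\eps^{(N-1)/2}, $$
because $N\ge3$. There are at most $C$ choices of $(a,b,\pi)$ and $C(1+|\ln\eps|)$ choices of $n$. This proves \eqref{eqmeasure}.

Letting $\eps\to0$ in \eqref{eqmeasure} for each $\mu\in2^{\Z}$ shows that, for almost every $h$, the continuous function $w_h$ is positive on $(0,+\infty)$. Now let $\kappa>2/(N-1)$. By \eqref{eqmeasure} and the Borel--Cantelli lemma, almost every $h$ belongs to only finitely many of the sets $B(2^l,2^{-l\kappa})$, $l\in\N$. Therefore almost every $h\in(0,T)^N$ satisfies
$$ \inf_{\lambda\ge\mu}\lambda^\kappa w_h(\lambda)>0\qquad\text{for all }\mu>0\text{ and }\kappa>\frac2{N-1}. $$
This property is invariant under dilations of $h$. Hence the set $\mathcal G_N$ of all $h\in\mathcal S_N$ that satisfy it has full measure in $\mathcal S_N$. Since $\sigma_N-1=2/(N-1)$, we conclude by Proposition~\ref{propwidth} and Theorem~\ref{thmloc}.

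\paragraph{Proof of (ii).} We first check that
\begin{equation}\label{eqgaps}
\min_j|\lambda_j-\lambda|\le C\lambda^{-1/2}\qquad\text{for all large }\lambda,
\end{equation}
by the argument used in \cite{BC} for sums of two squares. Fix a nonzero $\chi\in C_c^\infty(\Omega')$. For large $\nu$, the function $g(x):=\chi(x)\cos(\nu x_1)$ satisfies $\|(\Delta+\nu^2)g\|\le C\nu\|g\|$ in $\L^2(\Omega')$. Hence $\Omega'$ has a Dirichlet eigenvalue within $C\nu$ of $\nu^2$. Choose an integer $n$ such that $\lambda-2\pi/\ell<\pi n/\ell\le\lambda-\pi/\ell$, and take $\nu^2:=\lambda^2-(\pi n/\ell)^2$, which is comparable to $\lambda$. By separation of variables, there is $j$ such that $|\lambda_j^2-\lambda^2|\le C\sqrt\lambda$. This is \eqref{eqgaps}.

Let $h\in\mathcal S_N$. By Dirichlet's theorem on simultaneous approximation \cite[Chapter~II]{Schmidt}, there are infinitely many $n\in\N^*$ such that $\dist(nh_k/h_0,\Z)\le n^{-1/(N-1)}$ for $k=1,\ldots,N-1$. For such an $n$, let $\lambda_j$ be a frequency closest to $2\pi n/h_0$. By \eqref{eqgaps} and the inequality $N\ge3$, we have $\dist(\lambda_js_k,2\pi\Z)\le C\lambda_j^{-1/(N-1)}$ for all $k$. An arc of the unit circle of length $2\theta$ lies in a strip of width $\theta^2/2$. Hence $w_h(\lambda_j)\le C\lambda_j^{-2/(N-1)}$ for infinitely many $j$, and Proposition~\ref{propwidth} gives the result.\qed

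\subsection{Proof of Theorem~\ref{thmcubic}}
Equation \eqref{eqcubic} reads $\dot q=i\Lambda q+G(q)+u$, with $G(q):=-(\Lambda^{-1}\im q)^3$. In dimension three, $H^1_0\subset\L^6$, and $D(\Lambda^2)=H^2\cap H^1_0$ is an algebra. Hence $G$ is a continuous cubic map from $X^0$ to $X^0$ and from $X^1$ to $X^2$, and
\begin{equation}\label{eqG}
\|G(q)\|_{X^1}\le C\|q\|^2\|q\|_{X^1},\qquad\|G(q)\|_{X^2}\le C\|q\|_{X^1}^3 .
\end{equation}

\paragraph{Proof of (i).} By Theorem~\ref{thmloc}, $X^2\subset\RR_h(\omega)$. For $Y\in X^2$, let $RY$ be the control of least $\L^2$ norm in $\E_h(\omega)$ such that $\LL RY=Y$. The map $R$ is linear, and it is bounded by the closed graph theorem. For $q\in C([0,T];X^1)$ we set
\begin{gather*}
u_q:=R\big(e^{-iT\Lambda}q_T-q_0-\LL G(q)\big),\\
\Gamma(q)(t):=e^{it\Lambda}\Big(q_0+\int_0^te^{-is\Lambda}\big(G(q(s))+u_q(s)\big)\,ds\Big).
\end{gather*}
For $u\in\E_h(\omega)$, the computation leading to \eqref{eqjumps} shows that $t\mapsto\int_0^te^{-is\Lambda}u(s)\,ds$ is continuous with values in $X^1$, with norm at most $\Var(u)$. Hence, on the ball of radius $r$ of $C([0,T];X^1)$, the map $\Gamma$ is $Cr^2$-Lipschitz and is bounded by $C(\|q_0\|_{X^2}+\|q_T\|_{X^2}+r^3)$, where $C$ depends on $h$. If $r$ and then the data are small enough, $\Gamma$ has a fixed point. It solves \eqref{eqcubic} with the control $u_q$, and $q(T)=q_T$ by the definition of $u_q$.

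\paragraph{Proof of (ii).} As in \cite{DLZ}, we combine stabilization with local controllability. Let $a\ge0$ be a smooth function equal to $1$ on $O_0$ and to $0$ outside $O$ (see Remark~\ref{remgcc}). Let $q$ be the solution of \eqref{eqcubic} starting from $q_0\in X^2$, with the feedback $u=-a\,\partial_ty=-a\re q$.

We use the following theorem of Joly and Laurent \cite{JL}. On a smooth bounded domain of $\R^3$, if the damping is bounded below by a positive constant on a region satisfying the geometric control condition, and if the nonlinearity is analytic, defocusing and of subquintic growth, then every solution of finite energy decays exponentially in the energy space. Thus $\|q(t)\|\le Ce^{-ct}$.

The linear damped semigroup, generated by $Aq:=i\Lambda q-a\re q$, is exponentially stable on $X^0$ under GCC \cite{BLR}. It is therefore exponentially stable on $D(A)=X^1$ and on $D(A^2)=X^2$. The Duhamel formula, the first inequality of \eqref{eqG} and the Gronwall lemma give $\|q(t)\|_{X^1}\le Ce^{-ct}$. The second inequality of \eqref{eqG} then shows that $q$ is continuous with values in $X^2$ and that $\|q(t)\|_{X^2}\to0$.

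Fix a subdivision to which (i) applies, and choose $T_1$ such that $q(T_1)$ is interior to the corresponding neighborhood. The control $-a\re q$ is supported in $\omega$ and is continuous from $[0,T_1]$ to $X^2$. It is therefore a uniform limit in $X^2$ of piecewise constant controls supported in $\omega$. Since $G$ is locally Lipschitz on $X^2$, one of these controls also steers $q_0$ into the neighborhood, and (i) then steers the state to $0$. Finally, \eqref{eqcubic} is invariant under time reversal, so that $0$ can be steered in the same way to any state of $X^2$.\qed

\subsection{Proof of Theorem~\ref{thmconv}}\label{secproofconv}

\paragraph{Bounds on the series \eqref{eqperiodic}.} Let $x:=\dist(\lambda_j\tau,\pi\Z)$. If $x\ge\pi/N$, then $|D_j|\le1/(N\sin x)\le1/2$. If $x\le\pi/N$, then
$$ 1-|D_j|=\frac1N\sum_{k=0}^{N-1}\big(1-\cos((2k+1-N)x)\big)\ge cN^2x^2 . $$
In both cases $1-|D_j|\ge c\min(1,Nx)^2$. When $\lambda_j\tau\le1$, we have $Nx\ge\lambda_1T$ and $\sinc(\lambda_j\tau/2)\ge1/2$. Hence, for all $\mu>0$,
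\begin{equation}\label{eqlow}
\|P_\mu Z\|_{h^N}^2\le C\|P_\mu Z\|^2+\|P_{N/T}Z\|_{h^N}^2 .
\end{equation}
For every $j$ we also have $\min(1,Nx)\ge|\sin(\lambda_jT)|$ and $|\sinc(\lambda_j\tau/2)|\ge|\sin(\lambda_jT)|/(\lambda_jT)$. Hence, with $C$ independent of $N$,
$$ \|P_{N/T}Z\|_{h^N}^2\le C\sum_{\lambda_j>N/T}\frac{\lambda_j^2|Z_j|^2}{\sin^4(\lambda_jT)} . $$
Comparison of $\Omega$ with a cube gives $\lambda_j\ge cj^{1/d}$. By the Borel--Cantelli lemma, almost every $T$ satisfies $\inf_j\lambda_j^{d+\eps}|\sin(\lambda_jT)|>0$ for all $\eps>0$. For such a $T$, property (a) holds whenever $Z\in X^\sigma$ with $\sigma>2d+1$.

\paragraph{Necessity of (a).} Clearly (c) implies (b). Since $P_\mu$ commutes with $\LL$, we have
$$ \|P_{N/T}Z\|_{h^N}\le\|P_{N/T}u^*_{h^N}\|_{\L^2}\le\|u^*_{h^N}-u^*\|_{\L^2}+\|P_{N/T}u^*\|_{\L^2}, $$
so that (b) implies (a).

\paragraph{Convergence in $\L^2$.} The existence of $u_h^*$ in (ii) follows from Theorem~\ref{thmloc}, because $\RR_{h^0}(\Omega)\subset\RR_h(\Omega)$. We prove at the same time that (a) implies (b) and that the convergence in (ii) holds. As in \cite{BT17}, we compare $u_h^*$ with an averaged permanent control, whose final state must now be corrected.

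In the first case $h$ runs over the uniform subdivisions and $\|\cdot\|_*$ denotes the $\L^2$ norm. In the second case $h$ runs over the refinements of $h^0$ and $\|\cdot\|_*$ denotes the total variation in time of a control extended by zero. All limits in $h$ are taken as $|h|\to0$. For $Y\in X^0$ we set
$$ n_h(Y):=\inf\{\|v\|_*\mid v\in\E_h(\Omega),\ \LL v=Y\}\in[0,+\infty]. $$
This function is subadditive and has the following properties.
\begin{itemize}
\item[-] For every bounded real function $f$, we have $n_h(f(\Lambda)Y)\le\sup|f|\;n_h(Y)$.
\item[-] For every $\mu$ there is $C_\mu$ such that $n_h(Y-P_\mu Y)\le C_\mu\|Y\|$ when $|h|$ is small enough. Indeed, for each of the finitely many $\lambda_j\le\mu$, the linear map $(\theta,\theta')\mapsto\int_0^Te^{-i\lambda_jt}\,\Pi_h(\theta\cos\lambda_jt+\theta'\sin\lambda_jt)\,dt$ converges to an isomorphism from $\R^2$ onto $\mathbb C$. Moreover $\Pi_h$ does not increase $\|\cdot\|_*$.
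\item[-] The quantity $\zeta(\mu):=\limsup_hn_h(P_\mu Z)$ tends to $0$ as $\mu\to\infty$. In the first case this follows from (a) and \eqref{eqlow}. In the second case $Z=\LL v^0$ with $v^0\in\E_{h^0}(\Omega)$, and $\zeta(\mu)\le\Var(P_\mu v^0)$.
\end{itemize}

Let $\mathcal A_h:=\{u\in\E_h(\omega)\mid\LL u=Z\}$. Let $u\in\L^2(0,T;\L^2(\omega))$ satisfy $\LL u=Z$ and vanish near $t=0$ and $t=T$. We claim that $\dist_{\L^2}(u,\mathcal A_h)\to0$.

Let $\rho$ be a smooth, even, compactly supported probability density, and let $u^\eps$ be the convolution in time of $u$ with $\eps^{-1}\rho(\cdot/\eps)$. For small $\eps$, the control $u^\eps$ is smooth in time, it is compactly supported in $(0,T)$, and $\LL u^\eps=\hat\rho(\eps\Lambda)Z$. Here $\hat\rho$ is real, $|\hat\rho|\le1$ and $\hat\rho(0)=1$. We write
$$ Z-\LL\Pi_hu^\eps=Y^\eps+Y_h^\eps,\qquad Y^\eps:=Z-\hat\rho(\eps\Lambda)Z,\qquad Y_h^\eps:=\hat\rho(\eps\Lambda)Z-\LL\Pi_hu^\eps . $$
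For fixed $\eps$ we have $\|Y_h^\eps\|\to0$. Splitting $Y_h^\eps$ at the frequency $\mu$, we get
$$ \limsup_hn_h(Y_h^\eps)\le\zeta(\mu)+\|P_\mu u^\eps\|_* . $$
The right-hand side tends to $0$ as $\mu\to\infty$, by dominated convergence, so $n_h(Y_h^\eps)\to0$. Similarly,
$$ \limsup_hn_h(Y^\eps)\le C_\mu\|Y^\eps\|+2\zeta(\mu). $$
By Theorem~\ref{thmloc}, the error $Y^\eps+Y_h^\eps$ can be corrected by a control in $\E_h(\omega)$ whose $\L^2$ norm is at most $Cn_h(Y^\eps+Y_h^\eps)$. Adding this control to $\Pi_hu^\eps$, we obtain
$$ \limsup_h\dist_{\L^2}(u,\mathcal A_h)\le\|u-u^\eps\|_{\L^2}+C\big(C_\mu\|Y^\eps\|+2\zeta(\mu)\big). $$
Letting $\eps\to0$ and then $\mu\to\infty$ proves the claim.

Since $\|\psi(t)\|\le\|\Psi\|$, inequality \eqref{eqobs} remains true, with the constant $2C_0$, on the interval $[\eps_0,T-\eps_0]$, where $\eps_0:=1/(4C_0)$. Hence $\LL$ has a bounded right inverse on $X^0$ whose values are controls supported in $[\eps_0,T-\eps_0]\times\omega$. By cutting off $u^*$ near $0$ and $T$ and correcting with this right inverse, we approximate $u^*$ in $\L^2$ by controls to which the claim applies. Therefore $\dist_{\L^2}(u^*,\mathcal A_h)\to0$.

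Finally, $\CC$ is quadratic and $u^*$ minimizes it on an affine space containing $\mathcal A_h$. Hence every $u\in\mathcal A_h$ satisfies
$$ \tfrac12\|u-u^*\|_{\L^2}^2\le\CC(u)-\CC(u^*)\le C\|u-u^*\|_{\L^2}^2 . $$
It follows that $\|u_h^*-u^*\|_{\L^2}\le C\dist_{\L^2}(u^*,\mathcal A_h)\to0$.

\paragraph{Uniform convergence.} It remains to prove that (b) implies (c). Let $h=h^N$ with $\tau\le\delta/6$. Let $\mathcal F_h$ be the closure in $\E_h(\omega)$ of the space of all functions $\mathbf 1_\omega\Pi_h\psi$, where $\psi$ is a free wave. It is the orthogonal complement of $\ker\LL$ in $\E_h(\omega)$. We claim that, with $C$ independent of $N$,
\begin{equation}\label{eqsup}
\sup_{t\in[0,T)}\|f(t)\|\le C\|f\|_{\L^2}\qquad\text{for all }f\in\mathcal F_h .
\end{equation}
It suffices to consider $f=\mathbf 1_\omega\Pi_h\psi$. As in the proof of Theorem~\ref{thmloc}, the values of $\Pi_h\psi$ are the samples $\varphi_k:=\varphi(k\tau)$, $0\le k\le N-1$, of a free wave. By \eqref{eqdal},
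$$ \|\varphi_k\|\le2\|\varphi_{k\pm l}\|+\|\varphi_{k\pm2l}\| . $$
For each $k$, one choice of the sign keeps the indices in $\{0,\ldots,N-1\}$ for all integers $0\le l\le(N-1)/4$. Squaring and averaging over these $l$ gives $\|\varphi_k\|\le C\|\Pi_h\psi\|_{\L^2}$. Then \eqref{eqsup} follows from \eqref{eqdual2}.

The gradient of $\CC$ at $u$ is $u+p(u)$, where
$$ p(u)(t):=\mathbf 1_\omega\re\int_t^Te^{i(t-s)\Lambda}W\big(q(s)-q_{\rm ref}(s)\big)\,ds . $$
The map $p$ is affine and continuous from $\L^2$ to $C([0,T];H)$. Since $\LL$ maps the permanent controls onto $X^0$, the optimality of $u^*$ gives $u^*+p(u^*)=\mathbf 1_\omega\psi$ for some free wave $\psi$. In particular $u^*$ is continuous. The optimality of $u_h^*$ gives $u_h^*+\Pi_hp(u_h^*)\in\mathcal F_h$. Hence
$$ f_h:=u_h^*-\Pi_hu^*+\Pi_h\big(p(u_h^*)-p(u^*)\big)\in\mathcal F_h . $$
By (b), $p(u_h^*)\to p(u^*)$ uniformly and $\|f_h\|_{\L^2}\to0$. By \eqref{eqsup}, $f_h\to0$ uniformly. Since $\Pi_hu^*\to u^*$ uniformly on $[0,T)$, property (c) follows.\qed

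\section{Conclusion}
Under the geometric control condition, a wave can be controlled exactly by switching between finitely many static forces. Once the sampling periods are below a threshold fixed by the geometry, the reachable space depends only on the frequencies and on the sampling times. For almost every such choice of $N$ periods, any number of derivatives above $\frac{N+1}{N-1}$ is sufficient, and this exponent is optimal on cylinders. Optimal sampled-data controls with a fixed final state converge along the refinements of any feasible subdivision. Under periodic sampling they converge if and only if an explicit spectral condition holds.

Several questions remain open. We do not know whether the exponent $\frac{N+1}{N-1}$ is optimal for every Euclidean domain of dimension at least two. Our argument would give this from the gap estimate $\lambda_{j+1}-\lambda_j=O(\lambda_j^{-1/(N-1)})$. It would also be interesting to replace the condition $|h|\le\delta/6$ by a sharp condition on the positions of the rays at the sampling times. Finally, our proof relies on the finite speed of propagation and on the fact that the control values range over all of $\L^2(\omega)$. It does not apply to boundary controls, nor to the Schr\"odinger and plate equations.

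\begin{thebibliography}{99}

\bibitem{BC} R.~P. Bambah and S.~Chowla. On numbers which can be expressed as a sum of two squares. \emph{Proc. Nat. Inst. Sci. India}, 13:101--103, 1947.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BT17} L.~Bourdin and E.~Tr\'elat. Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory. \emph{Automatica}, 79:273--281, 2017. arXiv:1604.06350.

\bibitem{BTriccati} L.~Bourdin and E.~Tr\'elat. Unified Riccati theory for optimal permanent and sampled-data control problems in finite and infinite time horizons. \emph{SIAM J. Control Optim.}, 59:489--508, 2021.

\bibitem{BTreach} L.~Bourdin and E.~Tr\'elat. Robustness under control sampling of reachability in fixed time for nonlinear control systems. \emph{Math. Control Signals Systems}, 33:515--551, 2021.

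\bibitem{BTnonlin} L.~Bourdin and E.~Tr\'elat. Convergence in nonlinear optimal sampled-data control problems. arXiv:2302.02965, 2023.

\bibitem{BD} D.~G. Bourgin and R.~Duffin. The Dirichlet problem for the vibrating string equation. \emph{Bull. Amer. Math. Soc.}, 45:851--858, 1939.

\bibitem{BZ} N.~Burq and M.~Zworski. Geometric control in the presence of a black box. \emph{J. Amer. Math. Soc.}, 17:443--471, 2004.

\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.}, 17:15--53, 1982.

\bibitem{CGKW} J.~Christensen, F.~Gonzalez, T.~Kakehi and J.~Wang. The snapshot problem for the wave equation. \emph{Adv. Math.}, 2024.

\bibitem{DLZ} B.~Dehman, G.~Lebeau and E.~Zuazua. Stabilization and control for the subcritical semilinear wave equation. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 36:525--551, 2003.

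\bibitem{EZZ} S.~Ervedoza, C.~Zheng and E.~Zuazua. On the observability of time-discrete conservative linear systems. \emph{J. Funct. Anal.}, 254:3037--3078, 2008.

\bibitem{JL} R.~Joly and C.~Laurent. Stabilization for the semilinear wave equation with geometric control condition. \emph{Anal. PDE}, 6:1089--1119, 2013.

\bibitem{KHN} R.~E. Kalman, Y.~C. Ho and K.~S. Narendra. Controllability of linear dynamical systems. \emph{Contributions to Differential Equations}, 1:189--213, 1963.

\bibitem{Kha} A.~Y. Khapalov. Exact controllability of second-order hyperbolic equations with impulse controls. \emph{Appl. Anal.}, 63:223--238, 1996.

\bibitem{LLTT} J.~Le Rousseau, G.~Lebeau, P.~Terpolilli and E.~Tr\'elat. Geometric control condition for the wave equation with a time-dependent observation domain. \emph{Anal. PDE}, 10:983--1015, 2017.

\bibitem{Lions} J.-L. Lions. Exact controllability, stabilization and perturbations for distributed systems. \emph{SIAM Rev.}, 30:1--68, 1988.

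\bibitem{LRT} H.~Logemann, R.~Rebarber and S.~Townley. Stability of infinite-dimensional sampled-data systems. \emph{Trans. Amer. Math. Soc.}, 355:3301--3328, 2003.

\bibitem{Miller} L.~Miller. Controllability cost of conservative systems: resolvent condition and transmutation. \emph{J. Funct. Anal.}, 218:425--444, 2005.

\bibitem{RT} J.~Rauch and M.~Taylor. Exponential decay of solutions to hyperbolic equations in bounded domains. \emph{Indiana Univ. Math. J.}, 24:79--86, 1974.

\bibitem{Schmidt} W.~M. Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785, Springer, 1980.

\bibitem{TWZ} E.~Tr\'elat, L.~Wang and Y.~Zhang. Impulse and sampled-data optimal control of heat equations, and error estimates. \emph{SIAM J. Control Optim.}, 54:2787--2819, 2016.

\end{thebibliography}

\end{document}
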